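\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bK}{\mathbf K}
\newcommand{\bk}{\mathbf k}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian Process Prediction with Unknown Covariance:\\
Gaussian Input Error Removes Aliasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary Gaussian process observed exactly on a regular grid reveals its covariance only at the grid lags, which do not determine how to predict between grid points. Shapiro and Silverman (1960) showed that this aliasing persists in the second moments when the inputs carry unobserved Gaussian errors. We prove that it does not persist in the distribution. In every dimension, under independent, identically distributed, nondegenerate Gaussian input errors, however small, the law of the observations identifies the covariance among all continuous covariances that vanish at infinity. It also identifies the input-error covariance and the observation-noise law. For square-integrable covariances and Gaussian noise, we construct one predictor that uses none of these quantities and, as the grid grows, attains the mean squared error (MSE) of kriging adjusted for location error with all of them known. Consequently, under a prior on such covariances, the large-sample Bayes MSE drops discontinuously as the input-error variance leaves zero whenever aliasing makes the kriging weights uncertain. We compute the jump exactly when the noise variance is positive. Finally, for one-dimensional decaying covariances that are analytic away from the origin, every input-error law not concentrated on a countable set removes aliasing, even when that law is unknown.
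\end{abstract}

\section{Introduction}

Prediction with a Gaussian process (GP) requires a covariance function, which is usually learned from the same data. Regular grids are poorly suited to this task. They give no information about the covariance between grid lags, although those values determine the kriging weights at every off-grid target. In time series analysis this is called aliasing. In spatial statistics it also appears as the inability to separate measurement error from variation below the sampling scale \citep{cressie1993,stein1999}.

Irregular sampling is the standard remedy. \citet{shapiro1960} proved that certain renewal schemes are alias-free, and \citet{beutler1970} and \citet{masry1978} developed the theory further. Perturbing a grid also helps when the perturbations are recorded, both for parametric covariance estimation \citep{bachoc2014} and for sparse signal recovery \citep{lopez2022}.

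For a grid with \emph{unrecorded} perturbations, the classical conclusion is negative. \citet{shapiro1960} showed that different spectra can still produce the same covariances of the observations. Accordingly, work on estimation from jittered series assumes a band-limited process \citep{thomson1996}, and higher-order spectra have been used to detect the jitter itself \citep{sharfer1993}. In GP regression, such perturbations are called input errors, and the best linear predictor is kriging adjusted for location error, or KALE \citep{cressie2003}. Its parameters are commonly fitted by a quasi-likelihood built from second moments. \citet{cervone2015} noted that these moments cannot separate even the parameters of a squared-exponential covariance from the input-error variance, and \citet{wang2022} treat the two as not jointly estimable.

In contrast, input error can help when the covariance is known. \citet{cervone2015} showed this for one observation. \citet{rahman2026} obtained a criterion for any finite design by expanding the KALE mean squared error (MSE) to first order in the input-error variance. They asked for a criterion that accounts for estimation of the covariance. In their simulations, the gain sometimes survived estimation and sometimes did not.

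In this article, we show that input error has a much larger effect when the covariance is unknown: it makes the covariance learnable. Theorem~\ref{thm:id} shows that nondegenerate Gaussian input error identifies every continuous covariance that vanishes at infinity, together with the laws of both errors. No parametric form, isotropy, differentiability or band limit is assumed. For square-integrable covariances and Gaussian noise, Theorem~\ref{thm:adapt} gives a predictor that asymptotically attains the known-parameter KALE MSE, which no predictor can do over this class with exact inputs. In the same setting, Theorem~\ref{thm:jump} answers the question of \citet{rahman2026} for the Bayes predictor on a large grid. The leading term of the improvement has order zero in the input-error variance. We then treat non-Gaussian error laws for two classes of covariances, and obtain the parametric rate in regular finite-dimensional families.

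\section{Preliminaries}

\subsection{Notation}

Matrices and weight vectors are in bold type, and inputs are in plain type. The $N(0,\bG)$ density is $\varphi_{\bG}$, convolution is denoted by $*$, and $x_+=\max(x,0)$. We write $Q_n=\{-n,\dots,n\}^p$, $N=|Q_n|$ and $\T=[-\pi,\pi)^p$. A constant $C$ may depend on the model and the target, and may change between lines. A tilde marks the components of a second model.

\subsection{Gaussian processes with input error on a grid}

Let $f$ be a measurable, zero-mean, stationary GP on $\R^p$ with continuous covariance $c(h)=\E\{f(s+h)f(s)\}$ and variance $\tau^2=c(0)>0$. We observe
\begin{equation}\label{eq:model}
y_m=f(X_m)+\epsilon_m,\qquad X_m=m+U_m,\qquad m\in\Z^p.
\end{equation}
The input errors $U_m$ are unobserved, independent and identically distributed (iid) with law $\mu$. The noise variables $\epsilon_m$ are iid with law $\nu$ and may be zero. The process and the two error arrays are independent of one another. We write $y=(y_m)_{m\in\Z^p}$, and $V$ for the difference of two independent input errors. Any other lattice reduces to $\Z^p$ by a linear change of inputs.

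\subsection{Kriging adjusted for input error, and aliasing}

Suppose $U_m\sim N_p(0,\bS)$ and the noise has mean zero and variance $\sigma_\epsilon^2$. Put $\bG=2\bS$, $v=\tau^2+\sigma_\epsilon^2$, and
\[
b_k(m)=\E\{c(m+V)^k\},\qquad k\ge1,\quad m\in\Z^p.
\]
If $\bS\succ0$, then $b_k=c^k*\varphi_{\bG}$. For a fixed target $s^*\in\R^p$, KALE uses
\[
[\bK]_{ij}=\begin{cases}b_1(i-j),&i\ne j,\\ v,&i=j,\end{cases}
\qquad [\bk^*]_i=\E\,c(i+U_i-s^*).
\]
The linear predictor with finitely supported weights $\ba$ has MSE
\[
q(\ba)=\tau^2-2\ba^\top\bk^*+\ba^\top\bK\ba .
\]
Let $M(\bS)=\inf_{\ba}q(\ba)$. This is the known-parameter KALE MSE based on the entire grid. When $\bS=\sigma_u^2\mathbf I_p$, we write $M(\sigma_u^2)$. Each $q(\ba)$ is continuous in $\sigma_u^2$, so
\begin{equation}\label{eq:usc}
\limsup_{\sigma_u^2\downarrow0}M(\sigma_u^2)\le M(0).
\end{equation}

The matrix $\bK$ can be estimated directly, but $\bk^*$ involves a value that is never observed. With exact inputs, $c(h)$ and $c(h)\cos(2\pi h_1)$ give the same law of $y$ and generally different $\bk^*$. With Gaussian input error, $\bK$ still does not determine $\bk^*$ (Appendix~\ref{app:second}). Any positive result must therefore use more than second moments.

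\section{Main results}

Identification requires two assumptions. The noise law is unrestricted.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item The covariance is continuous, and $c(h)\to0$ as $\|h\|_2\to\infty$.
\item $U_m=Z_m+W_m$, where $Z_m\sim N_p(0,\bS)$ with $\bS\succ0$, and $W_m$ is bounded, has mean zero and is independent of $Z_m$.
\end{enumerate}
Assumption (G1) holds whenever $f$ has a spectral density. In (G2), $W_m=0$ gives Gaussian input error. Otherwise the law of $W_m$ and its bound may both be unknown.

\begin{theorem}[Identification]\label{thm:id}
If two models \eqref{eq:model} satisfy \textup{(G1)--(G2)} and give the same law of $y$, then $c=\tilde c$ on all of $\R^p$, $\mu=\tilde\mu$ and $\nu=\tilde\nu$.
\end{theorem}

For estimation from one realization we use the following assumption.
\begin{enumerate}[label=(G\arabic*),leftmargin=*,start=3]
\item The covariance is continuous and square integrable, $U_m\sim N_p(0,\bS)$ with $\bS\succ0$, and $\epsilon_m\sim N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon^2\ge0$.
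\end{enumerate}
A square-integrable continuous covariance has a spectral density, so (G3) implies (G1)--(G2).

\begin{theorem}[KALE without a covariance model]\label{thm:adapt}
There are estimators $\hat c_n$, $\hat\bS_n$ and a predictor $\hat f_n(s^*)$, computed from $(y_m)_{m\in Q_{3n}}$ and $s^*$ alone, with the following properties in every model satisfying \textup{(G3)}. As $n\to\infty$, $\hat\bS_n\to\bS$ and $\int_{\|h\|_2\le r}(\hat c_n-c)^2\,dh\to0$ in probability for every $r$, and
\[
\limsup_{n\to\infty}\E\{\hat f_n(s^*)-f(s^*)\}^2\le M(\bS).
\]
\end{theorem}

We next compare input error with exact inputs. Let $\Pi$ be a prior on pairs $\theta=(c,\sigma_\epsilon^2)$ as in (G3), with $\E_\Pi\tau^2<\infty$. Let the noise be Gaussian and $U_m\sim N_p(0,\sigma_u^2\mathbf I_p)$, where $\sigma_u^2\ge0$. Define
\[
R(\sigma_u^2)=\E\bigl[f(s^*)-\E\{f(s^*)\mid y\}\bigr]^2,
\]
where both expectations include the prior. By martingale convergence, $R(\sigma_u^2)$ is the limit of the smallest Bayes MSE attainable from the observations on $Q_n$.

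Write $c(h)=\int e^{\mathrm i\omega^\top h}S(\omega)\,d\omega$, and define the periodic functions
\[
A(\omega)=\sum_{j\in\Z^p}S(\omega+2\pi j),\qquad
B(\omega)=\sum_{j\in\Z^p}S(\omega+2\pi j)e^{\mathrm i(\omega+2\pi j)^\top s^*},\qquad
D=A+\frac{\sigma_\epsilon^2}{(2\pi)^p}.
\]
With exact inputs, $y$ has spectral density $D$, the kriging predictor has transfer function $B/D$, and $M(0)=\int_\T(A-|B|^2/D)$, with the convention $0/0=0$. Draw $\theta$ from $\Pi$, and let $\theta'$ be a conditionally independent copy given $D$, with corresponding function $B'$. Put
\[
\Lambda_0=\frac12\,\E\int_\T\frac{|B(\omega)-B'(\omega)|^2}{D(\omega)}\,d\omega .
\]
Thus $\Lambda_0=0$ exactly when, under the prior, the covariances of exact grid data determine the kriging predictor.

\begin{theorem}[Zero-order criterion]\label{thm:jump}
For every $\sigma_u^2>0$,
\begin{equation}\label{eq:compare}
R(\sigma_u^2)-R(0)\le\E_\Pi\{M(\sigma_u^2)-M(0)\}-\Lambda_0 .
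\end{equation}
Moreover:
\begin{enumerate}
\item if $\Lambda_0>0$, there is $\delta>0$ such that $R(\sigma_u^2)<R(0)-\Lambda_0/2$ for every $0<\sigma_u^2<\delta$;
\item if $\sigma_\epsilon^2>0$ with prior probability one, then $\lim_{\sigma_u^2\downarrow0}R(\sigma_u^2)=R(0)-\Lambda_0$.
\end{enumerate}
\end{theorem}

By \eqref{eq:compare}, the large-sample Bayes predictor retains the average known-parameter gain from input error, and gains at least $\Lambda_0$ in addition.

\subsection{Proof of Theorem \ref{thm:id}}

The proof uses two lemmas. The first shows that the data determine the distribution of the random covariance between two actual inputs, whereas KALE uses only its mean.

\begin{lemma}[Random covariances]\label{lem:triple}
Let $\mu$ and $\nu$ be arbitrary and unknown. For distinct sites $m_1,m_2,m_3$, put $G_{ij}=c(X_{m_i}-X_{m_j})$. The law of $(y_{m_1},y_{m_2},y_{m_3})$ determines the law of $(G_{12},G_{13},G_{23})$.
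\end{lemma}

\begin{proof}
The characteristic function of one observation is $\chi(t)=e^{-\tau^2t^2/2}\,\E e^{\mathrm it\epsilon_0}$. Conditioning on the input errors gives
\begin{equation}\label{eq:cf}
\E\exp\Bigl(\mathrm i\sum_jt_jy_{m_j}\Bigr)=\Bigl\{\prod_j\chi(t_j)\Bigr\}\,\E\exp\Bigl(-\sum_{i<j}t_it_jG_{ij}\Bigr).
\end{equation}
Since $\chi\ne0$ near zero, the last expectation is determined for small $t$. The map $t\mapsto(t_1t_2,t_1t_3,t_2t_3)$ is a diffeomorphism of $(0,\infty)^3$. Hence the moment generating function of the bounded vector $(G_{12},G_{13},G_{23})$ is determined on an open set. It is entire, so it is determined everywhere.
\end{proof}

Recovering a function from its Gaussian smoothing at the integers is a moment problem with a lognormal weight. Such problems are generally indeterminate \citep{heyde1963}, but compact support restores uniqueness. A related reduction to polynomials is used for regression with normal Berkson errors by \citet{meister2010}.

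\begin{lemma}[Gaussian smoothing on a lattice]\label{lem:moment}
Let $\bG\succ0$. Let $\gamma_0$ and $\gamma$ be bounded, nonnegative, measurable functions on $\R^d$, where $\gamma_0$ has compact support.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\int\gamma_0>0$, then $\log(\gamma_0*\varphi_{\bG})(x)=-\frac12x^\top\bG^{-1}x+O(1+\|x\|_2)$.
\item If $\gamma*\varphi_{\bG}$ and $\gamma_0*\varphi_{\bG}$ agree at all integer points of an open orthant, then $\gamma=\gamma_0$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $\log\varphi_{\bG}(x-h)=-\frac12x^\top\bG^{-1}x+O(1+\|x\|_2)$ uniformly over $h$ in the support of $\gamma_0$.

For (b), reflect coordinates so that the orthant is the positive one. Let $\mathbf 1=(1,\dots,1)^\top$ and $z_a(h)=\exp([\bG^{-1}h]_a)$. For a vector $j$ of nonnegative integers,
\[
\varphi_{\bG}(h-\mathbf 1-j)=C_j\,\varphi_{\bG}(h-\mathbf 1)\prod_{a=1}^dz_a(h)^{j_a},\qquad C_j>0 .
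\]
The images under $z$ of $\gamma(h)\varphi_{\bG}(h-\mathbf1)\,dh$ and $\gamma_0(h)\varphi_{\bG}(h-\mathbf1)\,dh$ are therefore finite measures on $(0,\infty)^d$ with the same moments. The second is carried by a cube $[0,r]^d$, so the common integral of $z_a^k$ is $O(r^k)$. By Markov's inequality, the first is carried by the same cube. The Weierstrass theorem shows that they are equal. Since $z$ is a homeomorphism onto $(0,\infty)^d$, the claim follows.
\end{proof}

The covariance itself need not have compact support. However, its truncations $(\pm c-r)_+$ do, and Lemma~\ref{lem:triple} gives access to them.

\begin{proof}[Proof of Theorem \ref{thm:id}]
We recover the components in turn from the law of $y$.

\emph{The variance and the noise law.} For $m\ne0$, Lemma~\ref{lem:triple} determines the law of $c(m+V)$. Since $V$ has full support, the right endpoint of this law is $\tau^2$. Then $\chi(t)e^{\tau^2t^2/2}$ determines $\nu$.

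\emph{The Gaussian component.} For $0<r<\tau^2$, put $g_r^\pm=(\pm c-r)_+$. These functions have compact support by (G1). Let $W,W',W''$ be independent copies of $W_0$, and set $\gamma_r^\pm(x)=\E g_r^\pm(x+W'-W)$. The numbers
\begin{equation}\label{eq:pair}
\E g_r^\pm(m+V)=(\gamma_r^\pm*\varphi_{2\bS})(m),\qquad m\ne0,
\end{equation}
are determined. Apply Lemma~\ref{lem:moment}(a) to $\gamma_r^+$ at $x=jm$ and let $j\to\infty$. This determines $m^\top\bS^{-1}m$ for every integer vector $m$, and hence $\bS$.

\emph{The bounded component.} Let all entries of $m$ be positive and all entries of $m'$ be negative. Lemma~\ref{lem:triple} determines
\[
\E\{g_r^+(X_m-X_0)\,g_r^+(X_{m'}-X_0)\}=(\eta_r*\varphi_{\bG_2})(m,m'),
\]
where
\[
\eta_r(x,x')=\E\{g_r^+(x+W'-W)\,g_r^+(x'+W''-W)\},\qquad
\bG_2=\begin{pmatrix}2\bS&\bS\\ \bS&2\bS\end{pmatrix}\succ0 .
\]
By Lemma~\ref{lem:moment}(b) in dimension $2p$, $\eta_r$ is determined.

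We have $c(h)<\tau^2$ for $h\ne0$. Otherwise $f(s+h)=f(s)$ almost surely for each $s$, so $c(jh)=\tau^2$ for all integers $j$, contrary to (G1). The compact sets $\{c\ge r\}$ therefore shrink to $\{0\}$ as $r\uparrow\tau^2$. It follows that the probability densities $\eta_r/\int\eta_r$ converge weakly to the law of $(W-W',W-W'')$, which is thus determined.

We now use the argument of \citet{kotlarski1967}. If $\psi(t)=\log\E e^{\mathrm it^\top W}$, this law determines $\psi(s)+\psi(t)+\psi(-s-t)$ near zero. Because $\E W=0$, the gradient in $s$ at $s=0$ equals $-(\nabla\psi)(-t)$. Hence $\psi$ is determined near zero. The characteristic function of $W$ is entire, so the law of $W$, and with it $\mu$, is determined.

\emph{The covariance.} By \eqref{eq:pair} and Lemma~\ref{lem:moment}(b), the functions $\gamma_r^\pm$ are determined. Divide their Fourier transforms by the characteristic function of $W'-W$, which is nonzero near zero. This determines the entire Fourier transforms of $g_r^\pm$. Finally, $g_r^+-g_r^-\to c$ as $r\downarrow0$.
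\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}

We first estimate the moments $b_k(m)$, then fit a model to them, and finally use the fitted model in KALE. Throughout, $n$ is large and $L=\lceil\sqrt{\log n}\,\rceil$.

Let
\[
H_k(x;v)=\sum_{0\le j\le k/2}\frac{k!\,(-v/2)^j}{j!\,(k-2j)!}\,x^{k-2j}
\]
be the Hermite polynomial with variance parameter $v$. For a centered Gaussian pair $(Y,Y')$ with variances $v$ and covariance $r$, we have $\E\{H_k(Y;v)H_k(Y';v)\}=k!\,r^k$. Conditioning on the input errors gives $\E\{H_k(y_0;v)H_k(y_m;v)\}=k!\,b_k(m)$ for $m\ne0$. We therefore set
\[
\hat v=\frac1N\sum_{i\in Q_n}y_i^2,\qquad
\hat b_k(m)=\frac1{k!\,N}\sum_{i\in Q_n}H_k(y_i;\hat v)H_k(y_{i+m};\hat v).
\]
Let $\mathcal I_n=\{1,\dots,L\}\times(Q_{2L}\setminus\{0\})$. Let $\mathcal E_n$ be the event that $|\hat v-v|\le N^{-1/3}$ and $|\hat b_k(m)-b_k(m)|\le N^{-1/3}$ for all $(k,m)\in\mathcal I_n$.

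\begin{lemma}[Sampling error]\label{lem:sampling}
Under \textup{(G3)}, $\sum_mb_2(m)<\infty$. If $a+a'\le2k$ is even and $m\ne0$, then
\begin{equation}\label{eq:var}
\operatorname{Var}\Bigl(\frac1N\sum_{i\in Q_n}y_i^ay_{i+m}^{a'}\Bigr)\le\frac{(Ck)^{2k}}N .
\end{equation}
Consequently $\hat v$ and each fixed $\hat b_k(m)$ have error $O_P(N^{-1/2})$, and $\mathbb P(\mathcal E_n^c)\le N^{-1/6}$ for large $n$.
\end{lemma}

\begin{proof}
We have $\sum_mb_2(m)\le\sup_h\sum_m\varphi_{\bG}(m-h)\int c^2<\infty$.

Put $T_i=y_i^ay_{i+m}^{a'}$ and take $l\notin\{0,m,-m\}$. Given the input errors, Isserlis' formula writes the expectation of $T_0T_l$ as a sum over at most $(4k)^{2k}$ pairings. The pairings that do not link $T_0$ to $T_l$ sum to the product of the two conditional means. These means depend on disjoint sets of input errors, so their product has expectation $\E T_0\,\E T_l$. Every other pairing has at least two links, because $a+a'$ is even. Bound two links using $|xx'|\le(x^2+x'^2)/2$, and bound all other factors by $v$. This gives
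\[
|\operatorname{Cov}(T_0,T_l)|\le(Ck)^{2k}\{b_2(l-m)+b_2(l)+b_2(l+m)\}.
\]
The three excluded covariances are at most $(Ck)^{2k}$ in absolute value. Summing over $l$ proves \eqref{eq:var}.

Each $\hat b_k(m)$ is a polynomial in the sample moments in \eqref{eq:var}, which include $\hat v$. This gives the rate for fixed $(k,m)$. Over $\mathcal I_n$ there are $n^{o(1)}$ such moments, and $(CL)^{CL}=n^{o(1)}$. By Chebyshev's inequality, all are within $N^{-2/5}$ of their means outside an event of probability $N^{-1/5+o(1)}$. On that neighborhood of the means, the polynomials have Lipschitz constants at most $(CL)^{CL}$. Thus $\mathcal E_n$ holds there for large $n$.
\end{proof}

Enumerate the pairs $(g,\bG')$ in which $g$ is a finite rational combination of indicators of rational boxes and $\bG'\succ0$ has rational entries. Call a pair \emph{feasible} if
\[
\sup|g|\le2\hat v,\qquad
|(g^k*\varphi_{\bG'})(m)-\hat b_k(m)|\le N^{-1/4}\quad\text{for all }(k,m)\in\mathcal I_n .
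\]
Let $(\hat c_n,\hat\bG_n)$ be the first feasible pair for which $\tr(\bG'^{-1})$ is within $1/n$ of its infimum over feasible pairs. If no pair is feasible, take $(0,\mathbf I_p)$. Put $\hat\bS_n=\hat\bG_n/2$. In words, we select the largest input error compatible with the moments. The function $\hat c_n$ is not required to be positive definite.

\begin{lemma}[Consistency]\label{lem:consistent}
Along any sequence of data sets belonging to $\mathcal E_n$, we have $\hat\bG_n\to\bG$, and $\hat c_n\to c$ in $L^2$ on every bounded set.
\end{lemma}

\begin{proof}
On $\mathcal E_n$, all sufficiently close approximations to $(c,\bG)$ are feasible. Hence
\begin{equation}\label{eq:trace}
\tr(\hat\bG_n^{-1})\le\tr(\bG^{-1})+1/n .
\end{equation}
Also $|\hat c_n|\le3v$. Feasibility and polynomial approximation on $[-3v,3v]$ give, for every continuous $F$ and integer $m\ne0$,
\begin{equation}\label{eq:F}
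a_n(m):=\{F(\hat c_n)*\varphi_{\hat\bG_n}\}(m)\longrightarrow a(m):=\{F(c)*\varphi_{\bG}\}(m).
\end{equation}

First take $F(x)=(x-\tau^2/2)_+$, so that $a(m)>0$. The function $a_n(x)\exp(\frac12x^\top\hat\bG_n^{-1}x)$ is the Laplace transform of a nonnegative measure, and is therefore log-convex. For each integer $j\ge2$ and all large $n$,
\[
j^2m^\top\hat\bG_n^{-1}m\ge2\log a_n(m)-\log a_n(m+jm)-\log a_n(m-jm).
\]
Let $n\to\infty$, divide by $j^2$, and let $j\to\infty$ using Lemma~\ref{lem:moment}(a). We obtain $\liminf_nm^\top\hat\bG_n^{-1}m\ge m^\top\bG^{-1}m$ for every integer vector $m$. By \eqref{eq:trace}, the matrices $\hat\bG_n^{-1}$ are bounded. Any limit point $\mathbf P$ satisfies $\mathbf P\succeq\bG^{-1}$ and $\tr\mathbf P\le\tr\bG^{-1}$, so $\mathbf P=\bG^{-1}$. Thus $\hat\bG_n\to\bG$, and $\varphi_{\hat\bG_n}\to\varphi_{\bG}$ in $L^1$.

Now let $F\ge0$ be continuous and vanish near zero. Every subsequence of $F(\hat c_n)$ has a further subsequence with a weak-$*$ limit $\gamma\ge0$ in $L^\infty$. By \eqref{eq:F}, $\gamma*\varphi_{\bG}$ and $F(c)*\varphi_{\bG}$ agree on $\Z^p\setminus\{0\}$. Lemma~\ref{lem:moment}(b), which needs no support condition on $\gamma$, gives $\gamma=F(c)$. Apply this to $F(x)=(\pm x-r)_+$ and $F(x)=(x^2-r)_+$, and let $r\downarrow0$. It follows that $\hat c_n\to c$ and $\hat c_n^2\to c^2$ in the weak-$*$ sense. Expanding $(\hat c_n-c)^2$ completes the proof.
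\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
The data sets in Lemma~\ref{lem:consistent} are arbitrary, so its conclusions hold uniformly on $\mathcal E_n$. With Lemma~\ref{lem:sampling}, this proves the claims about $\hat c_n$ and $\hat\bS_n$.

\emph{Estimated weights.} Restrict $\bK$ and $\bk^*$ to indices in $Q_L$. Define $\hat\bK$ by replacing $b_1,v$ with $\hat b_1,\hat v$, and put
\[
[\hat\bk]_i=(\hat c_n*\varphi_{\hat\bS_n})(i-s^*),\qquad \hat\ba=\hat\bK^{-1}\hat\bk .
\]
Set $\hat\ba=\mathbf0$ instead if the inverse does not exist or the resulting vector has norm greater than $L$.

The following bounds and limits hold uniformly on $\mathcal E_n$. Lemma~\ref{lem:consistent} and boundedness of $\hat c_n$ give $[\hat\bk]_i\to[\bk^*]_i$ for each $i$. Since $\hat\bS_n\to\bS\succ0$, we have $\varphi_{\hat\bS_n}(x-s^*)\le C\varphi_{2\hat\bS_n}(x)$ for all $x$. Jensen's inequality and feasibility then give
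\[
[\hat\bk]_i^2\le C(\hat c_n^2*\varphi_{\hat\bG_n})(i)\le C\{b_2(i)+2N^{-1/4}\},\qquad i\in Q_L\setminus\{0\}.
\]
Likewise $[\bk^*]_i^2\le Cb_2(i)$ for all $i$. Since $b_2$ is summable and $|Q_L|N^{-1/4}\to0$, we conclude that $\|\hat\bk-\bk^*\|_2\to0$.

The function $c*\varphi_{\bG}$ is positive semidefinite. Hence $\bK\succeq\lambda\mathbf I$, where $\lambda=v-\E c(V)>0$. Also $\|\hat\bK-\bK\|_F\le|Q_L|N^{-1/3}\to0$. Therefore $\hat\bK$ is eventually invertible, $\|\hat\bK^{-1}\hat\bk\|_2\le C$, and
\[
q(\hat\ba)-q(\bK^{-1}\bk^*)\le\lambda^{-1}\|\bK\hat\ba-\bk^*\|_2^2
=\lambda^{-1}\|(\bK-\hat\bK)\hat\ba+\hat\bk-\bk^*\|_2^2\longrightarrow0 .
\]
Moreover, $q(\bK^{-1}\bk^*)\to M(\bS)$ as $L\to\infty$. Outside $\mathcal E_n$, the bound $\|\hat\ba\|_2\le L$ gives $q(\hat\ba)\le n^{o(1)}$. Lemma~\ref{lem:sampling} now yields
\begin{equation}\label{eq:q}
\E q(\hat\ba)\longrightarrow M(\bS).
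\end{equation}

\emph{The predictor.} The weights depend on the observations to which they are applied. We handle this dependence by averaging over shifts. Let $\hat\ba^{(j)}$ be computed as above from the array $(y_{m-j})_m$, and define
\[
\hat f_n(s^*)=\frac1N\sum_{j\in Q_n}\sum_{i\in Q_L}\hat\alpha_i^{(j)}y_i .
\]
This uses only sites in $Q_{2n+2L}\subset Q_{3n}$. By Jensen's inequality and stationarity,
\begin{equation}\label{eq:shift}
\E\{\hat f_n(s^*)-f(s^*)\}^2\le\E\,\frac1N\sum_{j\in Q_n}\Bigl\{f(s^*+j)-\sum_{i\in Q_L}\hat\alpha_iy_{i+j}\Bigr\}^2 .
\end{equation}
Expand the square. The term without $\hat\ba$ has expectation $\tau^2$. The averages of $y_{i+j}y_{i'+j}$ have mean $[\bK]_{ii'}$ and variance $O(N^{-1})$ by \eqref{eq:var}. The averages of $f(s^*+j)y_{i+j}$ have mean $[\bk^*]_i$. For $l\ne0$, with $\bk^*$ indexed by all of $\Z^p$, Isserlis' formula gives
\[
\operatorname{Cov}\{f(s^*)y_i,\ f(s^*+l)y_{i+l}\}=c(l)b_1(l)+[\bk^*]_{i+l}[\bk^*]_{i-l}.
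\]
Both $b_1$ and $\bk^*$ are square summable, so these last averages have variance $O(N^{-1/2})$ uniformly in $i$. Since $\|\hat\ba\|_2\le L$, the right side of \eqref{eq:shift} differs from $\E q(\hat\ba)$ by at most $CL^2|Q_L|N^{-1/4}\to0$. Now apply \eqref{eq:q}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:jump}}

Let $R_\theta(\sigma_u^2)$ be the smallest MSE of any predictor based on $y$ when $\theta$ is known. Then $R_\theta(\sigma_u^2)\le M(\sigma_u^2)$, with equality at zero. We need a lower bound near zero.

\begin{lemma}[No jump with known covariance]\label{lem:lsc}
If $c$ has a spectral density and the noise is Gaussian with $\sigma_\epsilon^2>0$, then $\liminf_{\sigma_u^2\downarrow0}R_\theta(\sigma_u^2)\ge M(0)$.
\end{lemma}

\begin{proof}
Revealing the input errors can only reduce the smallest MSE. Given these errors, the model is Gaussian, so it suffices to bound the error of linear predictors. Let $\xi$ belong to the closed linear span of $f$, and put $g(x)=\E\{\xi f(x)\}$. Using $\E Y^2\ge2\E(Y\xi)-\E\xi^2$, the conditional MSE of weights $\ba$ is at least
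\[
2g(s^*)-\E\xi^2+\sum_m\{\sigma_\epsilon^2\alpha_m^2-2\alpha_mg(X_m)\}.
\]
Minimize each summand and average over the input errors. This gives
\begin{equation}\label{eq:dual}
R_\theta(\sigma_u^2)\ge2g(s^*)-\E\xi^2-\sigma_\epsilon^{-2}\,\E\sum_mg(m+U_0)^2 .
\end{equation}

Fix $J>0$ and let $\xi$ have transfer function $w(\omega)=\{e^{\mathrm i\omega^\top s^*}-B(\omega)/D(\omega)\}\mathbf 1_{\{A(\omega)\le J\}}$. Then $g(m+u)=\int_\T e^{-\mathrm i\omega^\top m}G_u(\omega)\,d\omega$, where
\[
G_u(\omega)=\sum_je^{-\mathrm i(\omega+2\pi j)^\top u}\,w(\omega+2\pi j)\,S(\omega+2\pi j).
\]
Since $|B|\le A\le D$, we have $|G_u|\le2J$, and $G_u(\omega)$ is continuous in $u$. By Parseval's identity, $\sum_mg(m+u)^2=(2\pi)^p\int_\T|G_u|^2$ is bounded and continuous in $u$. On $\{A\le J\}$ we have $G_0=(D-A)B/D$. As $\sigma_u^2\downarrow0$, the right side of \eqref{eq:dual} therefore tends to the integral over $\T\cap\{A\le J\}$ of
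\[
2\Bigl(A-\frac{|B|^2}D\Bigr)-\Bigl(A-\frac{2|B|^2}D+\frac{A|B|^2}{D^2}\Bigr)-\frac{(D-A)|B|^2}{D^2}=A-\frac{|B|^2}D .
\]
This integral tends to $M(0)$ as $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
First let $\sigma_u^2=0$. Given $\theta$, the array $y$ is Gaussian with covariances tending to zero, so its sample covariances are consistent. Hence $D$ is almost surely a function of $y$. The law of $y$ depends on $\theta$ only through $D$, so the posterior of $\theta$ is $\Pi(\cdot\mid D)$. Let $P_\theta=\E\{f(s^*)\mid y,\theta\}$ be the kriging predictor. The conditional variance decomposition gives
\[
R(0)=\E_\Pi M(0)+\E\operatorname{Var}(P_\theta\mid y)=\E_\Pi M(0)+\tfrac12\E(P_\theta-P_{\theta'})^2 .
\]
Given $(\theta,\theta')$, the difference $P_\theta-P_{\theta'}$ has transfer function $(B-B')/D$, and $y$ has spectral density $D$. Thus
\begin{equation}\label{eq:R0}
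R(0)=\E_\Pi M(0)+\Lambda_0 .
\end{equation}

Now let $\sigma_u^2>0$. The estimators $\hat c_n$ and $\hat v$ are consistent under every $\theta$, hence under the prior mixture. A subsequence converges almost surely, so the continuous function $c$ and $\sigma_\epsilon^2=v-c(0)$ are almost surely functions of $y$. Therefore
\[
R(\sigma_u^2)=\E_\Pi R_\theta(\sigma_u^2)\le\E_\Pi M(\sigma_u^2).
\]
With \eqref{eq:R0}, this proves \eqref{eq:compare}. Since $M\le\tau^2$, the reverse Fatou lemma and \eqref{eq:usc} give $\limsup_{\sigma_u^2\downarrow0}R(\sigma_u^2)\le R(0)-\Lambda_0$, which proves part 1. Fatou's lemma and Lemma~\ref{lem:lsc} give the matching lower bound in part 2.
\end{proof}

\section{Covariance-specific results}

The Gaussian component in (G2) cannot simply be dropped. Uniform input error of any noninteger width leaves some covariances indistinguishable, even when the width is known (Appendix~\ref{app:uniform}). For two common classes of covariances, however, very little is required of the error law.

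\subsection{Analytic covariances in one dimension}

The squared-exponential, Mat\'ern, rational-quadratic and continuous-time autoregressive covariances are analytic at positive lags. In this class, even arbitrarily small bounded errors remove aliasing.

\begin{theorem}[Unknown error law]\label{thm:analytic}
Let $p=1$. Suppose two models \eqref{eq:model} give the same law of $y$, and both covariances satisfy \textup{(G1)} and are real analytic on $(0,\infty)$. If $\mu$ is not concentrated on a countable set, then $c=\tilde c$ and $\nu=\tilde\nu$. If also $\mu$ has no atoms and $\E e^{t|U_0|}<\infty$ for some $t>0$, then $\tilde\mu$ is a translate of $\mu$.
\end{theorem}

\begin{proof}
For a positive integer $a$, put $\xi=X_a-X_0$ and $\zeta=X_{2a}-X_a$. By Lemma~\ref{lem:triple}, the input errors of the two models at these three sites can be coupled so that
\[
\bigl(c(\xi),c(\zeta),c(\xi+\zeta)\bigr)=\bigl(\tilde c(\tilde\xi),\tilde c(\tilde\zeta),\tilde c(\tilde\xi+\tilde\zeta)\bigr)\quad\text{almost surely}.
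\]
Let $\mathcal A_a$ be the event that none of $U_0,U_a,U_{2a}$ is an atom of $\mu$ and that $\xi,\zeta,\tilde\xi,\tilde\zeta$ are positive. Then $\mathbb P(\mathcal A_a)\to\beta^3$ as $a\to\infty$, where $\beta>0$ is the mass of the atomless part of $\mu$.

We use the following fact. The zero set of a nonzero analytic function on a connected open set is null for every product of finite atomless measures. This follows on each box from Fubini's theorem and induction on the dimension.

Both covariances are nonconstant on $(0,\infty)$, so their level sets and sets of critical points there are countable. Almost surely on $\mathcal A_a$, none of $c(\xi),c(\zeta),c(\xi+\zeta)$ is a critical value of $\tilde c$. Thus $\tilde\xi,\tilde\zeta,\tilde\xi+\tilde\zeta$ lie in components $I_1,I_2,I_3$ of $\{x>0:\tilde c'(x)\ne0\}$. In turn, $\xi,\zeta,\xi+\zeta$ lie in components $J_1,J_2,J_3$ of the respective open sets $\{x>0:c(x)\in\tilde c(I_i)\}$.

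There are countably many choices of these six intervals. Fix any choice that has positive probability on $\mathcal A_a$. The functions $\psi_i=(\tilde c|_{I_i})^{-1}\circ c$ are analytic and nonconstant on $J_i$. The equation
\[
\psi_1(x)+\psi_2(x')=\psi_3(x+x')
\]
holds at $(\xi,\zeta)$ with positive probability on $\mathcal A_a$. By the fact above, applied to the three input errors, it holds throughout its convex domain. This is Pexider's equation. Differentiation and analyticity give
\[
\psi_i(x)=\kappa x+d_i,\qquad \kappa\ne0,\qquad d_3=d_1+d_2 .
\]
By analytic continuation, $\tilde c(\kappa x+d_i)=c(x)$ whenever both arguments are positive.

Suppose $\kappa<0$. Then every $d_i$ is positive. Comparing $i=1$ with $i=3$ gives $c(x)=c(x+d_2/|\kappa|)$ for $0<x<d_1/|\kappa|$, and hence for all $x>0$. This contradicts (G1) and $c(0)>0$. Thus $\kappa>0$, and $\tilde c(x)=\tilde c(x+d_2)$ for all large $x$. Decay and analyticity force $d_2=0$, and likewise $d_1=0$. We have shown that $\tilde c(\kappa x)=c(x)$ for all $x>0$.

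At most one $\kappa>0$ has this property. Otherwise $c(x)=c(rx)$ for some $0<r<1$, and iteration would give $c\equiv c(0)$. Hence the same $\kappa$ applies to every choice of intervals and every $a$, and $(\tilde\xi,\tilde\zeta)=\kappa(\xi,\zeta)$ almost surely on $\mathcal A_a$. Both $\xi/a$ and $\tilde\xi/a$ tend to one in probability, so $\kappa=1$. Therefore $c=\tilde c$, and the marginal law of $y_0$ gives $\nu=\tilde\nu$.

If $\beta=1$, the vectors $(\xi-a,\zeta-a)$ and $(\tilde\xi-a,\tilde\zeta-a)$ agree with probability tending to one. Their laws do not depend on $a$, so they are equal. The ratio $\rho$ of the characteristic functions of $\tilde\mu$ and $\mu$ then satisfies $\rho(s)\rho(t)\rho(-s-t)=1$ near zero. This gives $\rho(t)=e^{\mathrm ibt}$ near zero for a real $b$. A law with an exponential moment is determined by its characteristic function near zero, so $\tilde\mu$ is a translate of $\mu$.
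\end{proof}

\subsection{Decreasing isotropic covariances}

\begin{proposition}\label{prop:iso}
In any dimension, suppose two models \eqref{eq:model} satisfy \textup{(G1)} and give the same law of $y$. Suppose $c(h)=c_0(\|h\|_2)$ and $\tilde c(h)=\tilde c_0(\|h\|_2)$, with $c_0,\tilde c_0$ strictly decreasing, and that $\mu,\tilde\mu$ have support $\R^p$. Then $c=\tilde c$.
\end{proposition}

\begin{proof}
As in Theorem~\ref{thm:id}, the variances agree, so $\psi=\tilde c_0^{-1}\circ c_0$ is an increasing homeomorphism of $[0,\infty)$. Compare the supports of the laws in Lemma~\ref{lem:triple}. They show that $\psi$ maps the set of side lengths of triangles in $\R^p$, including degenerate triangles, onto itself. Hence both $\psi$ and $\psi^{-1}$ are subadditive. It follows that $\psi$ is additive, so $\psi(r)=\kappa r$. Then $\|m+\tilde V\|_2$ and $\kappa\|m+V\|_2$ have the same law, and letting $\|m\|_2\to\infty$ gives $\kappa=1$.
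\end{proof}

\subsection{Parametric families}

In regular finite-dimensional families, finitely many moments give the usual rate. This holds even if the family is not identified from exact grid data. Let $\vartheta$ range over an open set $\Theta\subset\R^d$, and assume the following.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item The map $\vartheta\mapsto c_\vartheta$ is one-to-one and continuously differentiable in the supremum norm. No derivative in a nonzero direction vanishes identically on $\{c_\vartheta\ne0\}$.
\item Each $c_\vartheta$ is a continuous, square-integrable covariance that is twice continuously differentiable in a punctured neighborhood of zero.
\end{enumerate}
The squared-exponential, exponential and spherical families, with unknown variance and lengthscale, satisfy both assumptions.

\begin{proposition}\label{prop:rootn}
Assume \textup{(G3)} and \textup{(P1)--(P2)}, and let $(\vartheta,\bS)$ lie in a known compact set $\mathcal K\subset\Theta\times\{\bS\succ0\}$. There is a finite set of pairs $(k,m)$ such that least-squares fitting of $b_k(m)$ to $\hat b_k(m)$ over $\mathcal K$ estimates $(\vartheta,\bS)$ with error $O_P(N^{-1/2})$. The estimator $\hat v-c_{\hat\vartheta}(0)$ of $\sigma_\epsilon^2$ has the same rate.
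\end{proposition}

The proof is in Appendix~\ref{app:rootn}.

\section{Example: Regularly sampled time series}

Let $p=1$, $U_m\sim N(0,\sigma_u^2)$, and let the noise be Gaussian. Our first example shows that the jump can be almost the whole process variance.

\begin{corollary}[Midpoint interpolation]\label{cor:mid}
Let $s^*=1/2$, $\sigma_\epsilon^2=0$, $c(h)=\tau^2e^{-h^2/\ell^2}$ and $\tilde c(h)=c(h)\cos(2\pi h)$. With exact inputs, every predictor has MSE at least $\tau^2$ under one of these two covariances, whatever the sample size. Under each of them, the predictor of Theorem~\ref{thm:adapt} satisfies
\[
\limsup_{\sigma_u^2\downarrow0}\ \limsup_{n\to\infty}\E\{\hat f_n(s^*)-f(s^*)\}^2\le\tau^2\Bigl\{1-\frac1{\cosh(1/(2\ell^2))}\Bigr\}.
\]
\end{corollary}

\begin{proof}
For integers $m$, we have $\tilde c(m)=c(m)$ and $\tilde c(s^*-m)=-c(s^*-m)$. With exact inputs, $(y,f(s^*))$ under $\tilde c$ therefore has the law of $(y,-f(s^*))$ under $c$. The two MSEs of a predictor $P$ sum to $2\tau^2+2\E P^2$. Under either covariance, kriging from $y_0$ and $y_1$ gives $M(0)\le\tau^2-2c(1/2)^2/\{\tau^2+c(1)\}$, which is the stated bound. Apply Theorem~\ref{thm:adapt} and \eqref{eq:usc}.
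\end{proof}

For $\ell=2$, which corresponds to the densest grid of \citet{rahman2026}, the bound is below $0.008\,\tau^2$.

A jump does not require oscillating covariances. Let $c_\ell$ be the spherical covariance with an unknown range $\ell\le1$, and let $\tau^2$ and $\sigma_\epsilon^2$ be known. Exact grid data are white noise for every such $\ell$, so $D=v/(2\pi)$. Parseval's identity gives
\[
\Lambda_0=\frac1v\sum_{m\in\Z}\operatorname{Var}_\Pi\{c_\ell(s^*-m)\}.
\]
This is positive whenever uncertainty about the range affects the covariance with the target. With any $\sigma_u^2>0$, Proposition~\ref{prop:rootn} estimates a range restricted to a compact subset of $(0,1]$ at rate $N^{-1/2}$.

Finally, consider the squared-exponential model, whose parameters are confounded in the second moments \citep{cervone2015}. Gaussian integration gives
\[
b_k(m)=\tau^{2k}\Bigl(1+\frac{4k\sigma_u^2}{\ell^2}\Bigr)^{-1/2}\exp\Bigl(-\frac{km^2}{\ell^2+4k\sigma_u^2}\Bigr).
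\]
Hence $r_k=3k/\log\{b_k(1)/b_k(2)\}$ equals $\ell^2+4k\sigma_u^2$, and
\[
\sigma_u^2=(r_2-r_1)/4,\qquad \ell^2=2r_1-r_2 .
\]
Then $b_1(1)$ gives $\tau^2$, and $v$ gives $\sigma_\epsilon^2$. For $\sigma_u^2>0$, Lemma~\ref{lem:sampling} shows that sample moments of order at most four estimate all four parameters at rate $N^{-1/2}$.

\section{Discussion}

Gaussian input error occasionally places two observations at nearly any given lag. The affected pairs are unknown, but higher moments reveal the distribution of their covariance. For continuous covariances that vanish at infinity, this determines the whole covariance function. The Gaussian quasi-likelihood does not use this information.

The results have several limits. Theorem~\ref{thm:jump} lets the sample size grow before the input-error variance shrinks, and does not assert a jump at a fixed sample size. Theorem~\ref{thm:adapt} provides neither a rate nor an efficient algorithm, and we expect nonparametric convergence to be slow. Some condition like (G1) is also necessary. For $\omega>0$, the covariance $\cos(\omega h)$ with error standard deviation $\sigma_u$ gives the same law of $y$ as $\cos\{(\omega+2\pi)h\}$ with standard deviation $\sigma_u\omega/(\omega+2\pi)$.

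The minimax rate in Theorem~\ref{thm:adapt} remains open. So does the question of whether Theorem~\ref{thm:analytic} extends to higher dimensions.

\begin{thebibliography}{99}
\bibitem[Bachoc(2014)]{bachoc2014} Bachoc, F. (2014). Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. \emph{J. Multivariate Anal.}, 125, 1--35.
\bibitem[Beutler(1970)]{beutler1970} Beutler, F. J. (1970). Alias-free randomly timed sampling of stochastic processes. \emph{IEEE Trans. Inform. Theory}, 16, 147--152.
\bibitem[Cervone and Pillai(2015)]{cervone2015} Cervone, D. and Pillai, N. S. (2015). Gaussian process regression with location errors. arXiv:1506.08256.
\bibitem[Cressie(1993)]{cressie1993} Cressie, N. (1993). \emph{Statistics for Spatial Data}. Wiley.
\bibitem[Cressie and Kornak(2003)]{cressie2003} Cressie, N. and Kornak, J. (2003). Spatial statistics in the presence of location error with an application to remote sensing of the environment. \emph{Statist. Sci.}, 18, 436--456.
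\bibitem[Heyde(1963)]{heyde1963} Heyde, C. C. (1963). On a property of the lognormal distribution. \emph{J. Roy. Statist. Soc. B}, 25, 392--393.
\bibitem[Kotlarski(1967)]{kotlarski1967} Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.}, 20, 69--76.
\bibitem[L\'opez and Y{\i}lmaz(2022)]{lopez2022} L\'opez, O. and Y{\i}lmaz, \"O. (2022). Embracing off-the-grid samples. arXiv:2211.02719.
\bibitem[Masry(1978)]{masry1978} Masry, E. (1978). Alias-free sampling: An alternative conceptualization and its applications. \emph{IEEE Trans. Inform. Theory}, 24, 317--324.
\bibitem[Meister(2010)]{meister2010} Meister, A. (2010). Nonparametric Berkson regression under normal measurement error and bounded design. \emph{J. Multivariate Anal.}, 101, 1179--1189.
\bibitem[Rahman and Taskin(2026)]{rahman2026} Rahman, R. and Taskin, F. (2026). Gaussian process prediction under Gaussian input error: A first-order criterion for local improvement. arXiv:2611.38973.
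\bibitem[Shapiro and Silverman(1960)]{shapiro1960} Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.}, 8, 225--248.
\bibitem[Sharfer and Messer(1993)]{sharfer1993} Sharfer, I. and Messer, H. (1993). The bispectrum of sampled data: Part I, detection of the sampling jitter. \emph{IEEE Trans. Signal Process.}, 41, 296--312.
\bibitem[Stein(1999)]{stein1999} Stein, M. L. (1999). \emph{Interpolation of Spatial Data}. Springer.
\bibitem[Thomson and Robinson(1996)]{thomson1996} Thomson, P. J. and Robinson, P. M. (1996). Estimation of second-order properties from jittered time series. \emph{Ann. Inst. Statist. Math.}, 48, 29--48.
\bibitem[Wang et~al.(2022)]{wang2022} Wang, W., Yue, X., Haaland, B. and Wu, C. F. J. (2022). Gaussian processes with input location error and applications to the composite parts assembly process. \emph{SIAM/ASA J. Uncertain. Quantif.}, 10, 619--650.
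\end{thebibliography}

\appendix

\section{Two counterexamples}

\subsection{Second moments do not suffice}\label{app:second}

The following variant of the construction of \citet{shapiro1960} preserves $\bK$, including its diagonal, while changing $\bk^*$. Let $p=1$, $s^*=0$ and $U_m\sim N(0,\sigma_u^2)$ with $\sigma_u^2>0$. Let the spectral density $S$ be continuous and positive. Choose a nonzero smooth function $\beta$ with compact support in $(0,\pi)$. For $\omega\in(0,\pi)$ and $j=0,1,2$, put
\[
w_j=e^{-\sigma_u^2(\omega+2\pi j)^2/2},\qquad
\Delta(\omega+2\pi j)=\Delta_j=\beta(\omega)(w_{j+1}^2-w_{j+2}^2),
\]
with subscripts taken modulo three. Extend $\Delta$ evenly, and by zero elsewhere. For small $t\ne0$, the function $S+t\Delta$ is a spectral density.

Since $\sum_j\Delta_j=0$ and $\sum_j\Delta_jw_j^2=0$, the variance and all $b_1(m)$ are unchanged. However, $\sum_j\Delta_jw_j$ equals $\beta(\omega)$ times a nonzero Vandermonde determinant. Hence $\bk^*$ changes.

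\subsection{Uniform input error does not suffice}\label{app:uniform}

\begin{proposition}
Let $p=1$ and let $\mu$ be uniform on an interval of noninteger length $T$. There are distinct smooth, compactly supported covariances that give the same law of $y$.
\end{proposition}

\begin{proof}
Choose $0<\delta\le1/2$ with $2T\delta<\operatorname{dist}(T,\Z)$. Let $g$ be a nonzero smooth covariance supported in $[-w,w]$, where $(2T+2)w<\delta$. For $(2T+1)w<\lambda<\delta-w$, put
\[
c_\lambda(h)=g(h)+\tfrac12g(h-\lambda)+\tfrac12g(h+\lambda).
\]
This is a covariance, since its spectrum is that of $g$ multiplied by $1+\cos\lambda\omega$. It is supported in $[-\delta,\delta]$, and $c_\lambda(0)=g(0)$.

Formula \eqref{eq:cf} holds for any number of sites. It therefore suffices to show that $\E\prod c_\lambda(X_{m_i}-X_{m_j})$ does not depend on $\lambda$, where the product runs over the edges of any finite loopless multigraph. By independence, we may assume the graph is connected, with vertices $m_1<\dots<m_r$ and $r\ge2$. Integrating out the common translation, with $z_1=0$, writes this expectation as
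\[
T^{-r}\int\prod_{\text{edges}}c_\lambda(z_i-z_j)\,\Bigl\{T-\max_i(m_i-z_i)+\min_i(m_i-z_i)\Bigr\}_+dz_2\cdots dz_r .
\]
Where the product is nonzero, all $|z_i-z_j|\le(r-1)\delta$. Since $m_r-m_1\ge r-1$, the integral vanishes unless $r-1<2T$.

If $r-1<2T$, all $|z_i-z_j|<\operatorname{dist}(T,\Z)$ there. The last factor is then zero if $m_r-m_1>T$, and otherwise equals $T-(m_r-m_1)+z_r$. The term $z_r$ integrates to zero by the symmetry $z\mapsto-z$. It remains to consider $\int\prod c_\lambda(z_i-z_j)\,dz$.

Expand the product by assigning a shift in $\{-\lambda,0,\lambda\}$ to each oriented edge. Since $rw<\lambda$, a term vanishes unless its shifts sum to zero around every simple cycle, including cycles formed by parallel edges. In that case the shifts are differences of values assigned to the vertices, and translating the $z_i$ removes them. Every term is therefore independent of $\lambda$.
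\end{proof}

\section{Proof of Proposition \ref{prop:rootn}}\label{app:rootn}

Consider the continuously differentiable functions $\Psi_{k,m}(\vartheta,\bG)=(c_\vartheta^k*\varphi_{\bG})(m)$, for $k\ge1$ and $m\ne0$. Together they determine the laws of all $c_\vartheta(m+V)$. By Lemma~\ref{lem:moment}, applied to $(\pm c_\vartheta-r)_+$, and by (P1), they separate parameter values.

We next show that they separate tangent directions. Suppose all their derivatives vanish in a direction $(\dot\vartheta,\dot\bG)$. Write $c=c_\vartheta$, let $\dot c$ be its derivative, and put $\mathcal D=\frac12\sum_{a,b}[\dot\bG]_{ab}\partial_a\partial_b$. The derivative of $\varphi_{\bG}$ is $\mathcal D\varphi_{\bG}$. Hence, for every polynomial $F$,
\[
\bigl[\{F'(c)\dot c\}*\varphi_{\bG}+F(c)*\mathcal D\varphi_{\bG}\bigr](m)=0,\qquad m\ne0 .
\]
Approximation in $C^1$ extends this identity to smooth $F$. If $F$ vanishes near zero, then $F'(c)\dot c+\mathcal D\{F(c)\}$ is a compactly supported distribution. As in Lemma~\ref{lem:moment}(b), it annihilates $\varphi_{\bG}(h-\mathbf1)$ times every polynomial in $z(h)$. Polynomials approximate smooth functions, with their derivatives, on compact sets. The distribution is therefore zero.

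Choose $0<r<\tau^2$ so that $c$ is twice continuously differentiable on $\{c>r\}\setminus\{0\}$. On this set,
\[
F'(c)(\dot c+\mathcal Dc)+\tfrac12F''(c)\,\nabla c^\top\dot\bG\,\nabla c=0 .
\]
The values of $F'$ and $F''$ at a nonzero point can be prescribed independently, so $\nabla c^\top\dot\bG\nabla c=0$ there. Given $u\ne0$ and large $t$, the function $(c(h)-r)_+e^{tu^\top h}$ attains its maximum at some $h\ne0$ with $c(h)>r$. At that point, $\nabla c=-t(c-r)u$. Hence $u^\top\dot\bG u=0$ for every $u$, and $\dot\bG=\mathbf0$. It follows that $\dot c=0$ on $\{c\ne0\}$, so $\dot\vartheta=0$ by (P1).

By compactness of $\mathcal K$ times the unit sphere, finitely many of the $\Psi_{k,m}$ already have a jointly injective derivative throughout $\mathcal K$. They satisfy a lower Lipschitz bound for pairs of points of $\mathcal K$ at distance less than some $\delta>0$. The remaining pairs form a compact set, which finitely many further coordinates separate. The resulting finite vector $\Psi$ thus satisfies
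\[
\|x-x'\|_2\le C\|\Psi(x)-\Psi(x')\|_2,\qquad x,x'\in\mathcal K .
\]
If $x$ is the true parameter and $\hat{\mathbf b}$ is the vector of estimated moments, the least-squares estimator satisfies $\|\Psi(\hat x)-\Psi(x)\|_2\le2\|\hat{\mathbf b}-\Psi(x)\|_2$. This is $O_P(N^{-1/2})$ by Lemma~\ref{lem:sampling}. The claim about $\sigma_\epsilon^2$ follows from the same lemma and (P1). \qed

\end{document}
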